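# Finding Attribute Groupings with Few Reward Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups of interacting attributes can be found by maximising a reward function over partitions, but every evaluation of the reward is expensive. Henelius, Puolamäki and Ukkonen proved that $O(m^2)$ evaluations suffice to find the best partition of $m$ attributes into $k$ groups when the reward is monotonic. Under the same assumption we give an algorithm that uses $O(m\log m)$ evaluations and serves all $k$ at once. We then determine the deterministic complexity of the problem: for every fixed $\varepsilon>0$ and all $2\le k\le m^{1-\varepsilon}$ it is

$$\Theta\left(m+\frac{m\log k}{\log\log m}\right).$$

The upper bound is attained in polynomial time. The lower bound holds for all $2\le k\le m/2$, even when the algorithm sees exact real values and has unlimited computation.

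## 1 Introduction

Some attributes of a dataset help to predict the class only in combination. The ASTRID method of Henelius, Puolamäki and Ukkonen [1] finds such combinations by scoring partitions of the attributes. The score, or *reward*, is the mean accuracy of classifiers trained on data in which the groups have been shuffled independently within each class. In the experiments of [1], one reward takes 100 training runs, so the number of reward evaluations is the natural measure of cost.

The main theorem of [1] concerns *monotonic* rewards, which fall whenever more of the true clusters are broken. It shows that a greedy algorithm with $O(m^2)$ evaluations is then exact. In this paper we ask how many evaluations are really needed.

The difficulty is that monotonicity provides no equality test. Two partitions that break the same clusters may have different rewards, so a fall in reward does not show that anything was broken. Our approach rests on the intuition that the reward is a scale with unknown markings. We can afford to calibrate it completely on about $\log m$ clusters at a time, after which a reading is worth about $\log\log m$ bits. The lower bound shows that an adversary can prevent any greater gain.

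**Running Example.** Let the true clusters be $\{1,2,3\}$, $\{4,5\}$ and $\{6\}$. Detaching attribute 1 from the rest breaks the first cluster. So does detaching both 1 and 2, and these two rewards may come in either order. Both exceed the reward for detaching 1 and 4. Nothing is promised about detaching 1 compared with detaching 4.

### 1.1 Contributions

Assuming only monotonicity, we prove the following.

- At most $8m\lceil\log m\rceil+2m$ evaluations suffice, and they can be chosen without knowing $k$ (Sec. 3).
- For $k\le m^{1-\varepsilon}$, $O(m+m\log k/\log\log m)$ evaluations suffice. This is linear when $k$ is polylogarithmic in $m$ (Sec. 4).
- For $2\le k\le m/2$, every deterministic algorithm needs $\Omega(m+m\log k/\log\log m)$ evaluations (Sec. 5).

## 2 Related Work

The problem and the monotonicity assumption come from [1], and the follow-up [2] uses the same algorithm. We know of no earlier subquadratic bound. That algorithm first orders the attributes so that clusters are contiguous, and then cuts the order. We keep its cutting step, and we reuse its greedy rule on at most four candidates at a time.

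The closest result in another model is due to Chakrabarty and Liao [3]. They learn a partition with $O(m)$ *rank queries*, which return the exact number of clusters meeting a set. They also note that $\Theta(m\log k)$ is the right order for yes/no independence queries. Pair and subset queries are studied further in [4]. These algorithms rely on exact counts or exact tests, which a monotonic reward does not supply, and our lower bound shows that the linear bound of [3] cannot extend to it. Fox and Woodruff [5] optimise using only comparisons of values, but assume symmetric submodularity.

Several of our tools are borrowed. Lemma 2 adapts the random coin-weighing designs of Erdős and Rényi [6], using Sperner's theorem [7] for anticoncentration as Erdős did [8]. Lemma 1 uses Gilbert's greedy codes [9]. Shrinking candidate lists before testing individually is the pattern of two-stage group testing [10]. The lower bound combines transcript compression by multiplicative weights, an idea from privacy and adaptive data analysis [11, 12], with McShane's extension formula [13].

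## 3 Finding Groupings of Any Size

We first fix the notation and then give a faster way to order the attributes.

### 3.1 Preliminaries

Logarithms are to base 2 unless written $\ln$. We write $R+x$ and $R-x$ for adding and removing an element. Let $\mathcal P$ be the set of partitions of $[m]$. Let $\mathcal S_0\in\mathcal P$ be an unknown partition into $k$ *clusters*, and put

$$F(\mathcal S)=\{B\in\mathcal S_0: B\subseteq S\text{ for some }S\in\mathcal S\}.$$

Clusters outside $F(\mathcal S)$ are *broken* by $\mathcal S$.

**Definition 1** ([1]). A reward $\hat T:\mathcal P\to\mathbb R$ is *monotonic* if $F(\mathcal S)\subsetneq F(\mathcal S')$ implies $\hat T(\mathcal S)<\hat T(\mathcal S')$.

Every partition of size $k$ other than $\mathcal S_0$ breaks a cluster. Hence $\mathcal S_0$ is the unique partition of size $k$ with maximum reward.

**Problem 1.** Given $m$, $k$ and an oracle for a monotonic $\hat T$, find $\mathcal S_0$.

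Let $Q(m,k)$ be the least worst-case number of evaluations with which a deterministic algorithm solves Prob. 1. In running times, evaluating and comparing rewards count as single steps.

For $W\subseteq[m]$, let $\mathcal B_W$ consist of the clusters of size at least two contained in $W$. An attribute of $W$ is *free* if it lies in no member of $\mathcal B_W$. For $R,A\subseteq W$ define the *losses*

$$f_W(R)=-\hat T\big(\{[m]\setminus W,\ W\setminus R\}\cup\{\{x\}:x\in R\}\big),$$

$$g_W(A)=-\hat T\big(\{[m]\setminus W,\ A,\ W\setminus A\}\big),$$

omitting empty parts. Among the members of $\mathcal B_W$, the first partition breaks those that meet $R$, and we denote this set by $H_W(R)$. The second breaks those that meet both $A$ and $W\setminus A$. Any other cluster has the same status in all these partitions. Thus, for fixed $W$, *breaking a strictly larger subset of $\mathcal B_W$ gives a strictly larger loss.*

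### 3.2 Sorting by Halving

Call an order of $W$ *tidy* if the free attributes come first and every member of $\mathcal B_W$ is an interval. Alg. 1 finds one by repeatedly halving a set $I$ that meets all members of $\mathcal B_W$. A split may break one cluster, and the final pass repairs it. All sorting is in increasing order.

**Algorithm 1.** $\mathrm{Sort}(W,I)$, where $I\subseteq W$ meets every member of $\mathcal B_W$.

1. Let $\sigma$ be $W$ sorted by $f_W(\{x\})$. If $|I|\le1$, return $\sigma$.
2. Choose $R\subset I$ of size $\lceil|I|/2\rceil$. Sort $W\setminus R$ by $f_W(R+y)$ as $y_1,\dots,y_p$. Put $A_j=R\cup\{y_1,\dots,y_{j-1}\}$.
3. Find the least $j\in[p]$ with $g_W(A_j)<f_W(\{y_j\})$. If there is none, return $\mathrm{Sort}(W,R)$.
4. Put $A=A_j$. Let $\pi$ be $\mathrm{Sort}(A,R)$ followed by $\mathrm{Sort}(W\setminus A,I\setminus A)$.
5. Let $\sigma'$ be $W$ sorted by $f_W(\{y_j,x\})$.
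6. Write out $W$ one attribute at a time, and return this order. If $P$ is the set written so far, write the candidate $x$ minimising $f_W(P+x)$. The candidates are the first unwritten attribute of $\sigma$, the first of $\sigma'$, and the nearest unwritten attribute in $\pi$ on each side of the last one written, where these exist.

**Theorem 1.** Prob. 1 can be solved deterministically in polynomial time with at most $8m\lceil\log m\rceil+2m$ evaluations, chosen without using $k$.

*Proof.* We show by induction on $|I|$ that Alg. 1 returns a tidy order. The free attributes come first in $\sigma$. This settles the case $|I|\le1$, where $\mathcal B_W$ has at most one member.

Call $y\in W\setminus R$ *old* if $H_W(R+y)=H_W(R)$. Old attributes come first in line 2. If $y_i$ is the first that is not old, then $A_i$ breaks no member of $\mathcal B_W$ and $y_i$ is not free, so the test of line 3 holds at $i$. Hence, if the test never holds, $R$ meets every member of $\mathcal B_W$. Otherwise $y_1,\dots,y_{j-1}$ are old, and $H_W(A)=H_W(R)$. In both cases the recursive calls satisfy their precondition.

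Next, $A$ breaks no member of $\mathcal B_W$ except possibly the one containing $y_j$. We have just seen this when $y_j$ is not old. If $y_j$ is old, then $A$ breaks every member of $H_W(\{y_j\})$. Breaking any further member would give $g_W(A)>f_W(\{y_j\})$, contrary to line 3. By induction, every member not containing $y_j$ is therefore an interval of $\pi$.

In line 6, a candidate that leaves $H_W(P)$ unchanged beats every candidate that does not. The candidate from $\sigma$ thus forces all free attributes to be written first. Suppose later that exactly one member $B$ is partly written and that it contains the last attribute written. If $y_j\in B$, the candidate from $\sigma'$ lies in $B$, because $B$ and the free attributes form a prefix of $\sigma'$. Otherwise $B$ is an interval of $\pi$, and a candidate from $\pi$ lies in $B$. So $B$ is completed before another member is started, and the order is tidy.

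In the order $\mathrm{Sort}([m],[m])$ all clusters are intervals. As in [1], we evaluate its $m-1$ cuts into a prefix and a suffix. Exactly $k-1$ of them break nothing. These have the largest rewards and give $\mathcal S_0$.

Apart from its recursive calls, a call costs at most $8|W|$ evaluations. Calls at the same depth have disjoint sets $W$, and calls with $|I|\ge2$ occupy at most $\lceil\log m\rceil$ depths. The leaves and the final cuts cost at most $2m$ together. ∎

## 4 Finding Groupings at Optimal Cost

Call a set *pure* if it lies within one cluster. Our plan is to divide $[m]$ into so few pure sets that Theorem 1, applied to these sets, costs $O(m)$.

Fix $0<\varepsilon<1$ and let $2\le k\le m^{1-\varepsilon}$. Constants in this section may depend on $\varepsilon$. Put

$$t=\lfloor(\varepsilon/6)\log m\rfloor,\qquad M=2^t,\qquad \rho=1+\frac{\log k}{\log\log m}.$$

Let $t_0$ be a sufficiently large absolute constant. By Theorem 1 we may assume that $m$ is large, and in particular that $t\ge t_0$. Note that $\log t=\Theta(\log\log m)$ and $M^5\log^2m=O(m/k)$.

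Write $f=f_{[m]}$. Set aside the $k$ attributes with the smallest $f(\{x\})$, and call the rest $W_0$. All singleton clusters have been set aside. So, if $H(R)$ denotes the set of clusters meeting $R$, then for $R,R'\subseteq W_0$,

$$H(R)\subsetneq H(R')\ \Longrightarrow\ f(R)<f(R').\tag{1}$$

All attribute sets in Lemmas 1–5 are subsets of $W_0$. We write $B_x$ for the cluster of $x$, and call $x\in X$ *essential in $X$* if $B_x\cap X=\{x\}$. By (1), sorting $X$ by $f(X-x)$ puts the essential elements first. It does not reveal how many there are.

### 4.1 Choosing Representatives

**Lemma 1.** Given $X$ and an integer $\kappa$ with $1\le|H(X)|\le\kappa\le|X|$, we can find $X'\subseteq X$ with $|X'|=\kappa$ and $H(X')=H(X)$ using either

(a) $O(\kappa^2\log m)$ evaluations, or

(b) $O(|X|\log m/\log\log m+\kappa\log m+M^3\log^2m)$ evaluations.

*Proof.* Call $Z\subseteq X$ *removable* if $H(X\setminus Z)=H(X)$. If a list of sets contains a removable one, then by (1) the set maximising $f(X\setminus Z)$ is removable. We repeatedly delete a set found in this way.

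(a) While $|X|>\kappa$, split $X$ into $\kappa+1$ parts of nearly equal size. Some part is removable, since $\kappa$ elements suffice to meet all of $H(X)$. A deletion leaves at least $\kappa$ elements and removes at least a $1/(2\kappa+2)$ fraction. There are $O(\kappa\log m)$ deletions.

(b) Let $e=|X|-\kappa>0$, and let $Y$ be the $e$ elements with the largest $f(X-y)$. At most $\kappa$ elements are essential, so none in $Y$ is.

Put $d=\lceil4\log m/\log t\rceil$. Give the elements of $Y$ words in $[t]^d$ that differ pairwise in at least $d/2$ positions. Greedy choice works, because one word excludes at most $2^dt^{d/2}\le t^{3d/4}\le t^d/m$ words.

Each position, with the alphabet read upwards or downwards, defines an ordered partition $Y_1,\dots,Y_t$ of $Y$. Call $y\in Y_j$ *covered* if $B_y$ meets

$$P_j=(X\setminus Y)\cup Y_1\cup\dots\cup Y_{j-1}.$$

Any set of covered elements is removable: if a cluster misses $X\setminus Y$, its elements in the first $Y_j$ that it meets are not covered. Every $y\in Y$ shares its cluster with another element of $X$, so it is covered in at least $d/2$ of the $2d$ ordered partitions. One of these therefore covers at least $e/4$ elements.

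Put $a=\max(1,\lfloor e/(8t)\rfloor)$ and $v=\lceil e/(8a)\rceil\le2t$. For each ordered partition, sort each $Y_j$ by $f(P_j+y)$, which puts its covered elements first. List all sets formed from the first $av_j$ elements of each $Y_j$, where the $v_j$ are nonnegative integers with $av_j\le|Y_j|$ and $\sum_jv_j=v$. There are at most $2^{3t}=M^3$ such sets per partition.

Rounding the numbers of covered elements down to multiples of $a$ loses at most $t(a-1)\le e/8$ elements. Hence some listed set consists of covered elements. Every listed set has size between $e/8$ and $e$. A step thus costs at most $\kappa+e+2d(e+M^3)$ evaluations and reduces $e$ to at most $7e/8$. Summing over the $O(\log m)$ steps gives (b). ∎

### 4.2 Weighing with an Unknown Scale

The next lemma is the source of the factor $\log\log m$.

**Lemma 2.** Let $|J|=\tau\ge t_0$, and let $c:2^J\to\mathbb R$ be known and strictly increasing under inclusion. Let $Z\subseteq J$ be unknown. Suppose that a question $A\subseteq J$ returns a number $y$ with $c(P)<y$ for all $P\subsetneq A\cup Z$, and $y<c(P)$ for all $P\supsetneq A\cup Z$. Then $O(\tau/\log\tau)$ questions and time $2^{O(\tau)}$ yield a set $Z'$ with $|Z\triangle Z'|<2\tau^{3/4}$.

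*Proof.* Define the interval

$$\Gamma(P)=\Big[\max_{P'\subsetneq P}c(P'),\ \min_{P'\supsetneq P}c(P')\Big),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The answer to $A$ lies in $\Gamma(A\cup Z)$.

If $P\subsetneq P'\subsetneq P''$, then $c(P')$ separates $\Gamma(P)$ from $\Gamma(P'')$, so these intervals are disjoint. Hence, for fixed $y\in[-\infty,\infty)$, the sets $P$ with $y\in\Gamma(P)$ form a union of two antichains. Sperner's theorem bounds an antichain in a $d$-dimensional Boolean cube by $\binom d{\lfloor d/2\rfloor}\le2^d/\sqrt d$. For $P$ uniform on a $d$-dimensional subcube, it follows that

$$\Pr[y\in\Gamma(P)]\le2/\sqrt d.\tag{2}$$

Say that $A$ *confuses* $Z_1$ and $Z_2$ if $\Gamma(A\cup Z_1)$ meets $\Gamma(A\cup Z_2)$. Consider a pair with $|Z_1\triangle Z_2|\ge2\tau^{3/4}$, named so that $|Z_2\setminus Z_1|\ge\tau^{3/4}$. There are two types.

*Type 1: $|Z_1\setminus Z_2|\ge\tau^{1/4}$.* Take $A$ uniformly at random. If the intervals meet, one contains the left endpoint of the other. Given $A\cup Z_1$, the set $A\cup Z_2$ is uniform on a subcube of dimension $|Z_1\setminus Z_2|$, and likewise with the indices exchanged. By (2), confusion has probability at most $4\tau^{-1/8}$.

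*Type 2: $|Z_1\setminus Z_2|<\tau^{1/4}$.* Omit each element from $A$ independently with probability $\tau^{-1/2}$. Then $Z_1\setminus Z_2\subseteq A$ except with probability at most $\tau^{-1/4}$. The number of omitted elements of $Z_2\setminus Z_1$ has mean at least $\tau^{1/4}$. By Chebyshev's inequality it is at least two except with probability at most $4\tau^{-1/4}$. When both events occur, $A\cup Z_2$ contains $A\cup Z_1$ and at least two more elements, so the intervals are disjoint.

For either type, confusion has probability at most $\tau^{-1/16}$ when $t_0$ is large. By averaging, for any collection of pairs of one type, some $A$ confuses at most this fraction of them. There are at most $4^\tau$ pairs. Repeated exhaustive search therefore finds $O(\tau/\log\tau)$ questions such that no pair of either type is confused by all of them. Ask these questions and return any $Z'$ whose intervals contain all the answers. ∎

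We next make the errors one-sided.

**Lemma 3.** Let $E$ be a given set of $u\ge t_0$ elements essential in $X$. Let $R_1,\dots,R_b$ satisfy $H(R_i)\subseteq H(X)$. Call $(r,i)\in E\times[b]$ *positive* if $R_i$ meets $B_r$. With

$$O\big(ub/\log\min(u,t)+uM\big)$$

evaluations we can mark all positive pairs and at most $ub/1024$ others.

*Proof.* Put $\tau=\min(u,t)$, and cover $E$ by at most $2u/\tau$ subsets $J$ of size $\tau$. For each $J$, evaluate $c(P)=f((X\setminus J)\cup P)$ for all $P\subseteq J$. This function is strictly increasing because the elements of $J$ are essential.

For given $i$, let $Z=\{r\in J:(r,i)\text{ is positive}\}$. Then

$$H((X\setminus J)\cup A\cup R_i)=H((X\setminus J)\cup A\cup Z).$$

So $f((X\setminus J)\cup A\cup R_i)$ is a valid answer to the question $A$ of Lemma 2. Apply that lemma to every $J$ and $i$, keeping one estimate per pair, and mark the pairs estimated to be positive. At most $e=\lfloor4ub\tau^{-1/4}\rfloor$ estimates are wrong.

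For each $r$, divide its unmarked pairs into as few bundles of size at most $h=\lceil\log\tau\rceil$ as possible. There are at most $ub/h+u$ bundles in all. For each, evaluate $f((X-r)\cup R)$, where $R$ is the union of its sets $R_i$. The argument of $f$ meets all of $H(X)$ exactly when the bundle contains a positive pair. There are at most $e$ such bundles, and by (1) they have the largest values. Mark all pairs in the top $e$ bundles, or in all bundles if there are fewer.

Every positive pair is now marked. At most $e(1+h)\le ub/1024$ other pairs are marked, since $\tau\ge t_0$. ∎

### 4.3 Labelling Attributes

**Lemma 4.** Let $E$ be a given set of at most $\kappa\le k$ elements essential in $X$. Let $C$ be a set of $n$ attributes with $H(C)\subseteq H(E)$. With $O(\rho n+\kappa M\log^2m)$ evaluations we can label each $x\in C$ by the $r\in E$ for which $x\in B_r$.

*Proof.* For each $r\in E$ we maintain a set $K_r\supseteq B_r\cap C$. Initially $K_r=C$ and every $r$ is *active*. We run stages $b=1,2,4,\dots$.

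At the start of stage $b$, deactivate every $r$ with $|K_r|\le b$. Let $u=u_b$ be the number still active. If $u<t_0$, stop. Otherwise $b<n$, and we perform $8\lceil\log(n/b)\rceil+1$ rounds with this fixed active set.

In a round, call an active $r$ *live* if $|K_r|>b$. Divide $C$ into $R_1,\dots,R_b$ so that

$$\sum_{r\text{ live}}\ \sum_{i=1}^b\left(\frac{|K_r\cap R_i|}{|K_r|}\right)^2\le\frac{2u}b.\tag{3}$$

Under a uniformly random assignment, the inner sum has expectation at most $1/b+1/|K_r|\le2/b$. The method of conditional expectations therefore finds such a division without evaluations. Apply Lemma 3 to the active elements, and delete $R_i$ from $K_r$ whenever $(r,i)$ is unmarked. This preserves $K_r\supseteq B_r\cap C$.

Call $r$ *small* if $|B_r\cap C|\le b/1024$. At most $ub/512$ marked pairs involve a small $r$. Write $K'_r$ for the updated set. By (3) and the Cauchy–Schwarz inequality,

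$$\sum_{r\text{ small and live}}\frac{|K'_r|}{|K_r|}\le\sqrt{\frac{ub}{512}\cdot\frac{2u}b}=\frac u{16}.$$

So, whenever at least $u/4$ small elements are live, at least $u/8$ of them lose half or more of their sets. This can happen to a given live element at most $\lceil\log(n/b)\rceil$ times. Hence fewer than $u/4$ small elements are live when the stage ends.

Let $n_b$ be the number of $r\in E$ that are not small. We have shown that $u_{2b}\le u_b/4+n_b$. Summing a geometric series for each cluster gives $\sum_bbn_b\le2048n$. Thus $U=\sum_bbu_b$, taken over the executed stages, satisfies

$$U\le\kappa+U/2+4096n,$$

and $U=O(n+\kappa)$.

An element deactivated at stage $b>1$ has $|K_r|\le b$ and was active at stage $b/2$. At termination, therefore, $\sum_r|K_r|\le\kappa+2U+t_0n=O(n+\kappa)$. Label $x$ by the $r$ that maximises $f(X-r+x)$ subject to $x\in K_r$. The correct $r$ gives a set meeting all of $H(X)$, and any other $r$ gives one missing $B_r$. So the labels are correct.

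It remains to count the evaluations in the rounds. There are $O(\log^2m)$ rounds, so the terms $uM$ total $O(\kappa M\log^2m)$. With $q=n/b$, the remaining cost of stage $b$ is

$$O\big(ub\log(2q)/\log\min(u,t)\big).$$

If $u\le\sqrt q$, this is $O(n\log(2q)/\sqrt q)$, and these terms sum to $O(n)$. Otherwise $\log(2q)=O(\log u)$, and since $u\le k$ the cost is $O(\rho ub)$. These terms sum to $O(\rho U)$, which is within the stated bound. ∎

### 4.4 Verifying a Guess

Lemma 4 needs essential elements. We cannot recognise them, because we have only an upper bound on the number of clusters present. Even $|H(W_0)|$ is unknown. We therefore guess this number approximately and use a test that remains sound when the guess is too high.

**Lemma 5.** Let $W\ne\emptyset$ and integers $\kappa,N$ be given, with $|H(W)|\le\kappa\le k$ and $1\le N\le M^2+1$. With $O(\rho|W|+\kappa m/k)$ evaluations we can find

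(i) a partition of $W$ into at most $2N$ sets, each meeting at most $2\kappa/N+N+1$ clusters, and

(ii) if $N>\kappa$, a partition of $W$ into at most $N(N+1)$ sets, each meeting at most two clusters.

*Proof.* Lowering $\kappa$ if necessary, assume $\kappa\le|W|$. Put $\delta=\lfloor\kappa/N\rfloor$ and $\kappa_j=\kappa-j(\delta+1)$. Let $j^*$ be the last index with $\kappa_j\ge|H(W)|$. It is unknown, but $0\le j^*<N$.

For $j\le j^*$, Lemma 1 gives sets $W\supseteq X_0\supseteq X_1\supseteq\cdots$ with $|X_j|=\kappa_j$ and $H(X_j)=H(W)$. We compute each only when needed. Let $Y_j$ be the $\min(2\delta,\kappa_j)$ elements with the largest $f(X_j-y)$, and put $E_j=X_j\setminus Y_j$. Since $|X_{j^*}|-|H(W)|\le\delta$, at most $2\delta$ elements of $X_{j^*}$ are inessential. So all of $E_{j^*}$ is essential. Also fix a division of $X_0$ into sets $G_1,\dots,G_N$ of size at most $\lceil\kappa/N\rceil$.

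For $R\subseteq X_j$ and $D\subseteq W$, say that *$D$ passes for $R$* if

$$f(R\cup D)<f(R+r)\quad\text{for all }r\in X_j\setminus R.$$

For $j\le j^*$ this test has two properties.

- *If $D$ passes, it meets at most one cluster outside $H(R)$.* Otherwise, choose $r\in X_j$ in one of two such clusters. Then $H(R+r)\subsetneq H(R\cup D)$, and the test fails by (1).
- *If $H(D)\subseteq H(R)$ and $H(R)\cap H(X_j\setminus R)=\emptyset$, then $D$ passes.* This is immediate from (1).

Divide $W$ into $N$ chunks of nearly equal size. Start with $j=0$, and make the following attempt on the current chunk $C$.

1. Sort $C$ by $f(Y_j+x)$. Let $D_0$ be the longest prefix that passes for $Y_j$, or the empty set if none does.
2. Run the procedure of Lemma 4 on $X_j$, $E_j$ and $C\setminus D_0$. Fail if it exceeds the resources guaranteed for valid inputs or if a step is undefined.
3. For $i\in[N]$, let $D_i$ be the attributes with labels in $E_j\cap G_i$. Succeed if every $D_i$ passes for $E_j\cap G_i$, and fail otherwise.

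After a success, keep the sets $D_i$ and go to the next chunk. After a failure, increase $j$ by one and retry.

An attempt with $j=j^*$ succeeds. Indeed, the attributes of $C$ whose clusters lie in $H(Y_j)$ form a prefix in step 1, and this prefix passes. Hence $H(C\setminus D_0)\subseteq H(E_j)$. Lemma 4 then gives correct labels, and every $D_i$ passes. So $j$ never exceeds $j^*$, and there are at most $2N$ attempts.

For (i), unite the sets $D_i$ over all chunks, separately for each $i\ge1$. Each union meets at most $\lceil\kappa/N\rceil+N$ clusters. Unite the sets $D_0$ separately for each value of $j$. Each such union meets at most $2\delta+N$ clusters. For (ii), we have $Y_j=\emptyset$ and $|G_i|\le1$, so the individual sets $D_i$ have the required property.

An attempt costs $O(\rho(|W|/N+1)+\kappa M\log^2m+N\kappa)$. By Lemma 1(b), obtaining $X_j$ from $X_{j-1}$ costs $O(\kappa\log m+M^3\log^2m)$, and finding $Y_j$ costs at most $\kappa$. Together these cost

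$$O(\rho|W|+\kappa M^5\log^2m)=O(\rho|W|+\kappa m/k).$$

To find $X_0$ when $k\le m^{1/3}$, use Lemma 1(a), noting that $\kappa^2\log m=O(\kappa m/k)$. When $k>m^{1/3}$, use Lemma 1(b), noting that $\log m/\log\log m\le3\rho$. ∎

We can now assemble the algorithm.

**Theorem 2.** For fixed $\varepsilon>0$ and $2\le k\le m^{1-\varepsilon}$, Prob. 1 can be solved deterministically in polynomial time with $O(m+m\log k/\log\log m)$ evaluations.

*Proof.* Maintain a partition of $W_0$ into $s$ sets, each meeting at most $\kappa$ clusters. Initially $s=1$ and $\kappa=k$.

While $\kappa>M^2$, apply Lemma 5(i) with $N=M$ to every set, and replace $\kappa$ by $\lfloor4\kappa/M\rfloor$. This is valid because $2\kappa/M+M+1\le4\kappa/M$. There are $O(1/\varepsilon)$ iterations, and each multiplies $s\kappa$ by at most 8. Thus $s\kappa=O(k)$ throughout, and each iteration costs $O(\rho m+s\kappa m/k)=O(\rho m)$.

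Then apply Lemma 5(ii) with $N=\kappa+1$, at the same cost. This gives $O(s\kappa^2)=O(kM^2)$ sets, each meeting at most two clusters.

In each such set $D$, choose any $a$, and choose $a'\in D$ maximising $f(\{a,a'\})$. Split $D$ according to whether $f(\{a,x\})<f(\{a',x\})$. If $D$ meets two clusters, then by (1) they are $B_a$ and $B_{a'}$, and the test separates them. If $D$ meets one cluster, any split is pure. This step costs $O(m)$ in total.

Adding the $k$ attributes set aside as one-element sets, we have divided $[m]$ into $m'=O(kM^2)=O(m^{1-2\varepsilon/3})$ nonempty pure sets. Treat each as a single attribute. Then $\mathcal S_0$ induces a partition into $k$ clusters, for which the restriction of $\hat T$ is monotonic. Theorem 1 finds it with $O(m'\log m')=O(m)$ evaluations.

The exhaustive searches have size $2^{O(t)}$ or $t^{O(\log m/\log t)}$, so the running time is polynomial. ∎

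## 5 Bounding the Cost from Below

A real-valued answer can carry arbitrarily many bits, so counting possible answers gives no bound by itself. We construct answers that are consistent with monotonicity and can be encoded in $O(\log\log m)$ bits each, apart from a lower-order total overhead. The adversary perturbs $|F(\mathcal S)|$ by a function with a square-root modulus of continuity. Concavity of the square root leaves room to round each new answer coarsely.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all sufficiently large $m$ and all $2\le k\le m/2$,

$$Q(m,k)\ge c\left(m+\frac{m\log k}{\log\log m}\right).$$

*Proof.* Let $s=\lfloor m/k\rfloor\ge2$. Let $\mathcal U$ be the family of subsets of $[m]$ of size $s$ or $s+1$, and let $\mathcal Z$ be the set of partitions of $[m]$ into $k$ members of $\mathcal U$.

Arrange $ks$ attributes in $s$ rows of length $k$, permute all rows but the first, and attach the remaining attributes to distinct fixed columns. The columns give $(k!)^{s-1}$ distinct members of $\mathcal Z$. Also $|\mathcal U|=\binom{m+1}{s+1}\le(\mathrm ek)^{s+1}$. Using $k!\ge k^{k/2}$, $s-1\ge m/(3k)$ and $k(s+1)\le3m/2$, we get

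$$\log|\mathcal Z|\ge\tfrac16m\log k,\qquad k\ln|\mathcal U|\le3m\log k.\tag{4}$$

Fix an algorithm using at most $q=Q(m,k)$ evaluations. The monotonic reward $|F(\mathcal S)|$ takes at most $k+1$ values. Hence $(k+1)^q\ge|\mathcal Z|$, and $q\ge m/12$.

For the second term, an *encoder* who knows $\mathcal S_0\in\mathcal Z$ answers the algorithm's queries and writes a message. A *decoder* reconstructs the dialogue from the message alone.

Let $\mathcal G_i\subseteq\mathcal U$ consist of the sets contained in a part of the $i$th queried partition. Put $F_i=\mathcal G_i\cap\mathcal S_0$, let $y_i$ be the answer, and put $L_i=y_i-|F_i|$. Begin with a dummy query having $\mathcal G_0=\mathcal U$ and $y_0=k$. The encoder maintains, for all queries answered so far,

$$y_j\in\tfrac14\mathbb Z,\qquad|L_j-L_l|\le\tfrac12\sqrt{|F_j\triangle F_l|}.\tag{5}$$

*Consistency.* Given (5), define for $F\subseteq\mathcal S_0$

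$$L(F)=\min_j\left(L_j+\tfrac12\sqrt{|F\triangle F_j|}\right).$$

Since $\sqrt{|F\triangle F'|}$ is a metric, $L(F_j)=L_j$ and $|L(F)-L(F')|\le\frac12\sqrt{|F\triangle F'|}$. The reward $\hat T(\mathcal S)=|F(\mathcal S)|+L(F(\mathcal S))$ thus agrees with all the answers. It is monotonic, because $d\ge1$ further unbroken clusters raise it by at least $d-\sqrt d/2>0$. Consequently the algorithm stops within $q$ queries and outputs $\mathcal S_0$.

*Corrections.* Both parties keep weights $w$ on $\mathcal U$, initially all $1/|\mathcal U|$. Write $w(\mathcal G)$ for the total weight of a family, and put $\Lambda=\log m$. Before answering query $i$, the encoder inspects the families $\mathcal G_i\setminus\mathcal G_j$ and $\mathcal G_j\setminus\mathcal G_i$ for $j<i$. Suppose that one of them, $\mathcal G$, has

$$|\sqrt a-\sqrt b|>\Lambda,\qquad\text{where }a=|\mathcal G\cap\mathcal S_0|,\quad b=w(\mathcal G).$$

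The encoder then writes $j$, the direction of the difference, and $a$. Both parties multiply the weights in $\mathcal G$ by $a/b$. Members of $\mathcal S_0$ always keep positive weight, so $b=0$ would force $a=0$, and the update is well defined. This is repeated until no such family remains. By Theorem 1, $\log q=O(\log m)$, so a correction takes $O(\log m)$ bits.

Consider the potential

$$\Psi=w(\mathcal U)-\sum_{B\in\mathcal S_0}\ln w(B).$$

By (4) it starts at most $1+3m\log k$. It is always at least $k$, since $x-\ln x\ge1$. A correction lowers it by

$$b-a+a\ln(a/b)\ \ge\ (\sqrt a-\sqrt b)^2\ >\ \Lambda^2.$$

For $a>0$ the first inequality follows from $\ln(a/b)\ge2(1-\sqrt{b/a})$, and for $a=0$ both sides equal $b$. So the whole dialogue contains at most $3m\log k/\Lambda^2$ corrections.

*Choosing the answer.* After the corrections, put for $j<i$

$$r_j=\sqrt{|F_i\triangle F_j|},\qquad\hat r_j=\sqrt{w(\mathcal G_i\triangle\mathcal G_j)}.$$

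The triangle inequality in the plane gives $|r_j-\hat r_j|\le\sqrt2\Lambda\le2\Lambda$. Let $r=\min_jr_j$ and $\hat r=\min_j\hat r_j$, and let $p$ be the first index with $\hat r_p=\hat r$. Then $|r-\hat r|\le2\Lambda$.

The values $y_i$ that preserve the inequalities in (5) are those with $\big|y_i-|F_i|-L_j\big|\le r_j/2$ for all $j<i$. Since $|F_j\triangle F_l|\le r_j^2+r_l^2$, they form a closed interval of length

$$\min_{j,l}\left(L_j-L_l+\frac{r_j+r_l}2\right)\ \ge\ \frac12\min_{j,l}\left(r_j+r_l-\sqrt{r_j^2+r_l^2}\right)\ \ge\ \frac r4.$$

The last step holds because $x+x'-\sqrt{x^2+x'^2}$ is nondecreasing in each variable and $1-1/\sqrt2>1/4$.

Put $\gamma=\frac14\max(1,\lfloor\hat r-2\Lambda\rfloor)$. If $r=0$, then $\gamma=1/4$ and the interval is a single earlier answer, which is a multiple of $\gamma$. Otherwise $r\ge1$ and $\gamma\le r/4$, so again the interval contains a multiple of $\gamma$. The encoder takes such a multiple as $y_i$. This preserves (5).

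*Encoding the answer.* The decoder knows $p$, $\gamma$ and the prediction

$$\hat y=y_p+w(\mathcal G_i\setminus\mathcal G_p)-w(\mathcal G_p\setminus\mathcal G_i).$$

For each of these two families, $|a-b|\le\Lambda(2\sqrt b+\Lambda)\le\Lambda(2\hat r+\Lambda)$. Also $|L_i-L_p|\le r_p/2\le\hat r/2+\Lambda$. Since $\hat r\le4\gamma+1+2\Lambda$ and $\gamma\ge1/4$,

$$|y_i-\hat y|\le\hat r/2+\Lambda+2\Lambda(2\hat r+\Lambda)=O(\Lambda^2\gamma).$$

Thus $y_i$ is one of $O(\Lambda^2)$ multiples of $\gamma$ known to the decoder, and $O(\log\log m)$ bits identify it. One flag bit per record distinguishes answers from corrections.

*Counting.* The message has length

$$O(q\log\log m)+O(m\log k/\log m).$$

It determines the dialogue and hence $\mathcal S_0$. By (4), some message has length at least $\frac16m\log k-1$. For large $m$ this forces $q=\Omega(m\log k/\log\log m)$. ∎

**Corollary 1.** For fixed $\varepsilon>0$ and $2\le k\le m^{1-\varepsilon}$,

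$$Q(m,k)=\Theta\left(m+\frac{m\log k}{\log\log m}\right).$$

Moreover, $Q(m,k)=O(m\log k)$ for all $2\le k\le m$.

*Proof.* The first statement combines Theorems 2 and 3. For the second, use Theorem 2 when $k\le\sqrt m$ and Theorem 1 otherwise. ∎

## 6 Discussion and Conclusion

We have replaced the quadratic bound of [1] by one that is optimal up to a constant factor whenever $k\le m^{1-\varepsilon}$, without strengthening the assumption on the reward. Clusters may have arbitrary sizes, and the number of singletons need not be known. Both algorithms use rewards only by comparing them.

The hard rewards of Theorem 3 are mild. They depend only on which clusters are unbroken, and each further unbroken cluster adds between $1/2$ and $3/2$. This much distortion already rules out the linear cost available with exact counts [3], as soon as $\log k/\log\log m$ is unbounded.

The two algorithms serve different purposes. Alg. 1 is short and has explicit constants. Like the algorithm of [1], it gives a candidate grouping for every $k$ from one set of evaluations. Theorem 2 has very large constants, and its role is to settle the order of growth. We have run no experiments. As observed in [1], classifier accuracy is only approximately monotonic, and our guarantees, like theirs, concern the exact condition.

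Two questions remain open. For $k=m^{1-o(1)}$ with $k\le m/2$, our bounds differ by a factor of $\log\log m$. Also, the adversary of Theorem 3 adapts to the queries, so the proof does not exclude a faster randomised algorithm against a reward fixed in advance.
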